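# From Non-Horn to Horn without Loss: Deciding EL- and ELI-Rewritability of Ontology-Mediated Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when an ontology-mediated query given by an ALCI ontology and a union of conjunctive queries (UCQ) is equivalent to one whose ontology is in the Horn description logic EL or ELI. Both the ontology and the UCQ may be changed, and fresh symbols are allowed. We prove that this is decidable and that a rewriting can be computed whenever one exists. For EL the problem is 2NExpTime-complete, and NExpTime-complete if the given query is atomic. For ELI we obtain upper bounds of 3ExpTime and 2ExpTime. We also show that rewritability between atomic queries with target EL⊥, previously known to be decidable for ALC, is NExpTime-complete.

## 1 Introduction

Horn description logics (DLs) have universal models, so queries can be answered without case distinctions. This is the main reason for approximating a non-Horn ontology by a Horn one. Haga et al. [2020] show that every ALC ontology has a finite EL⊥ approximation that is optimal for atomic queries (AQs). They deduce that one can decide whether an ontology-mediated query (OMQ) from (ALC, AQ) is equivalent to one from (EL⊥, AQ): it suffices to compare it with its optimal approximation.

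Horn ontologies are routinely used with UCQs, and there this method fails. Unless an OMQ can be rewritten without loss, it has no optimal approximation to be compared with. Rewritability also becomes sensitive to the position of cycles in the query.

**Example 1.** Let $\mathcal O=\{\top\sqsubseteq P\sqcup P',\ \exists s.P\sqsubseteq P\}$, where $P,P'$ do not occur in the data, and let
$$q=\exists x\,(\alpha(x)\wedge P(x))\ \vee\ \exists x\,(\beta(x)\wedge P'(x)).$$
This OMQ asks for an $s$-path from an $\alpha$-individual to a $\beta$-individual. For $\alpha=r(x,x)$ and $\beta=B(x)$, it is equivalent to $\exists x\,(r(x,x)\wedge P(x))$ under the EL ontology $\{B\sqsubseteq P,\ \exists s.P\sqsubseteq P\}$. If $\alpha$ and $\beta$ are exchanged, there is a rewriting in ELI but none in EL. For $\alpha=r(x,x)$ and $\beta=r'(x,x)$, there is none in ELI either.

All three OMQs are expressible in monadic Datalog and none in first-order logic. The decision procedures for these two targets [Feier et al., 2019] therefore do not tell them apart. Kaminski and Cuenca Grau [2015] give sufficient conditions for Horn rewritability, and Haga et al. [2021] study the evaluation of approximations that may lose answers. To our knowledge, no decision procedure was known for rewriting into a Horn DL with UCQs.

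We begin with AQs. Rewritability from (ALCI, AQ) into (EL⊥, AQ) can be tested on a single ABox of exponential size and is NExpTime-complete.

We then treat UCQs of any arity. Our main result is that rewritability from (ALCI, UCQ) into (EL, UCQ) is 2NExpTime-complete, and NExpTime-complete if the given query is an AQ. Thus the recursion available in EL makes the problem no harder than first-order rewritability. For the target (ELI, UCQ) we prove decidability in 3ExpTime, without a matching lower bound.

The proofs build on the translation of OMQs into constraint satisfaction problems [Feder and Vardi, 1998; Bienvenu et al., 2014; Feier et al., 2019]. Our test adapts the layered products by which Larose et al. [2007] recognize first-order definable constraint problems. We add a coordinate that records what a Horn ontology can derive. At first this coordinate ranges over sets of colours. The key step for EL is to show that a single colour is enough, which saves an exponential. Proofs are given in the appendix.

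## 2 Preliminaries

We use standard DL notation [Baader et al., 2017]. EL concepts are built from concept names and $\top$ by $\sqcap$ and $\exists r.C$. ELU adds $\sqcup$, ALC adds negation, the letter I adds inverse roles, and ⊥ adds the bottom concept. An *ontology* is a finite set of concept inclusions (CIs). Throughout, $\mathcal L$ is EL or ELI.

A *$\Sigma$-ABox* is a finite non-empty set of assertions $A(a)$ and $r(a,b)$ with symbols from $\Sigma$. We also view ABoxes as interpretations. Conjunctive queries (CQs) have no equality atoms, but answer variables may be repeated.

An *OMQ* is a triple $Q=(\mathcal O,\Sigma,q)$. We write $\mathcal A\models Q(\bar a)$ if $q(\bar a)$ holds in all models of $\mathcal O$ and the $\Sigma$-ABox $\mathcal A$. Answers are preserved under homomorphisms of ABoxes. $Q$ is *rewritable* into an OMQ language if some OMQ from that language has the same answers on all $\Sigma$-ABoxes.

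An *EL-simulation* is a relation between two interpretations that preserves concept names and matches $r$-successors. An *ELI-simulation* also matches $r$-predecessors. The *$\mathcal L$-unravelling* of $\mathcal A$ at $b$ is the tree of all paths from $b$. For ELI, paths may use edges in both directions and may backtrack.

Given a finite $\Sigma$-interpretation $W$, the *list* $\Lambda(b)$ of an individual $b$ is the set of elements of $W$ that $\mathcal L$-simulate $b$. We have $t\in\Lambda(b)$ iff the unravelling at $b$, or equivalently each finite part of it, maps to $W$ with the root going to $t$.

**Lemma 1.**

1. Let $\mathcal O_W$ contain, for $t\in W$ and fresh names $N_t$, the CIs $A\sqsubseteq N_t$ for $A\in\Sigma$ with $t\notin A^W$, and $\exists R.\big(\sqcap_{(t,t')\in R^W}N_{t'}\big)\sqsubseteq N_t$ for each $\mathcal L$-role $R$ over $\Sigma$. Then $\mathcal O_W,\mathcal A\models N_t(b)$ iff $t\notin\Lambda(b)$.
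2. Let $\mathcal B$ be consistent with an $\mathcal L_\bot$ ontology, and let each individual of $\mathcal A$ be simulated in $\mathcal B$. Then $\mathcal A$ is consistent with the ontology, and simulations preserve entailed concept names.
3. For each $Q$ from $(\mathcal L_\bot,\mathrm{UCQ})$ there is an $n$ with the following property. If $\mathcal A\models Q(\bar a)$, then $\bar a$ is also an answer on some ABox that consists of at most $n$ assertions of $\mathcal A$, with finite parts of the unravellings of $\mathcal A$ attached to their individuals.

The ontology in Point 1 computes the complement of the greatest simulation. Points 2 and 3 are standard: in the universal model, the concept names and the anonymous tree at an individual depend only on its unravelling [Bienvenu et al., 2016; Lutz and Wolter, 2017]. The negative claims about EL and ELI in Example 1 follow by applying Point 3 to long paths.

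For relational structures, $J\to C$ means that there is a homomorphism. A finite structure is a *core* if all its endomorphisms are automorphisms. The *girth* is the least number of facts on a cycle of the incidence multigraph, and a *forest* has no cycles. Distances are taken in the Gaifman graph.

**Lemma 2** [Feder and Vardi, 1998]. For every finite structure $J$ and all $s,\gamma$, there is a finite $J'\to J$ of girth greater than $\gamma$ such that $J'\to C$ implies $J\to C$ whenever $C$ has at most $s$ elements.

We call $J'$ a *lift* of $J$, and always take $s$ large enough for the target structures at hand.

## 3 Rewritability with Atomic Queries

Let $Q$ be from (ALCI, AQ). From the types of its ontology, one can compute in exponential time a $\Sigma$-interpretation $T$ and a set $T_0\subseteq T$ such that $\mathcal A\not\models Q(a)$ iff some homomorphism $\mathcal A\to T$ sends $a$ into $T_0$ [Bienvenu et al., 2014]. We discard elements of $T$ that occur in no assertion.

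The ABox $T^{(2)}$ is defined on the subsets of $T$ of size one or two. It contains $A(X)$ if $X\subseteq A^T$, and $r(X,Y)$ if every element of $X$ has an $r$-successor in $Y$.

**Theorem 1.** $Q$ is (EL⊥, AQ)-rewritable iff no individual $X$ with $X\cap T_0\neq\emptyset$ is an answer to $Q$ on $T^{(2)}$.

Pairs suffice because of a quasi-order that we will use again. In an interpretation, write $t\succeq t'$ if, for each role name $r$, every $r$-predecessor of $t'$ is an $r$-predecessor of $t$. If any two members of a list have an upper bound in that list, then the list has a greatest member. Choosing greatest members turns a simulation into a homomorphism.

**Theorem 2.** Rewritability from (ALCI, AQ) into (EL⊥, AQ) is NExpTime-complete. Hardness holds for OMQs from (ELU, AQ) and every target language between (EL, AQ) and (ELI⊥, UCQ).

## 4 Rewritability and Locality

From now on, $Q=(\mathcal O,\Sigma,q)$ is from (ALCI, UCQ) and has arity $m$. Let $k\geq2$ be least such that each CQ in $q$ has at most $k$ variables.

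If $\mathcal A\models Q(\bar a)$, then $(\mathcal A,\bar a)$, read as a CQ under the empty ontology, returns only answers to $Q$. Hence $Q$ has a greatest sound approximation in $(\mathcal L,\mathrm{UCQ})$ iff it is rewritable into this language. Our results therefore also decide the existence of such approximations.

**Frames and Colours.** A *frame* consists of a $\Sigma$-ABox $\mathcal A_0$ with at most $2m+2$ individuals and an $m$-tuple $\bar a$ of them. We call these individuals *constants* and denote their set by $K$. An ABox is *over* the frame if its restriction to $K$ is $\mathcal A_0$. Up to renaming there are exponentially many frames, and every ABox with a candidate answer is over one of them. The following notions refer to a fixed frame.

A *countermodel* is a model of $\mathcal O$ and $\mathcal A_0$ in which $q(\bar a)$ fails. The *type* of an element is the set of subconcepts of $\mathcal O$ that it satisfies. Let $\Phi$ be the set of CQs over the symbols of $q$ and the constants, with at most $k$ quantified variables and at most one free variable $x$.

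The *global part* of a countermodel consists of the types of the constants and the true sentences from $\Phi$. The *colour* of an element consists of the global part, the element's type, and the CQs from $\Phi$ true at it. The global part determines the colours of the constants.

**Templates.** A *block* of arity $j$, for $1\leq j\leq k$, is a possibly empty set $\beta$ of $\Sigma$-assertions over $K\cup\{v_1,\dots,v_j\}$, each mentioning some $v_i$. An *instance* is a structure whose relation symbols are the blocks. Constants are not elements of instances. Facts whose block is $A(v_1)$, $r(v_1,v_2)$, $r(c,v_1)$ or $r(v_1,c)$ are *plain*, and we write them as assertions.

For an instance $J$, let $J^\downarrow$ consist of $\mathcal A_0$ and the assertions obtained by substituting $\bar b$ into $\beta$, for all facts $\beta(\bar b)$ of $J$. Elements that occur in no assertion are kept as isolated points, which do not affect answers. For an ABox $\mathcal A$ over the frame, let $\mathcal A^\uparrow$ consist of all facts on its non-constant individuals whose assertions lie in $\mathcal A$. Then $\mathcal A^{\uparrow\downarrow}=\mathcal A$.

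For each global part $g$, the instance $T_g$ has the colours with global part $g$ as its elements. It contains $\beta(t_1,\dots,t_j)$ if some homomorphism from $\beta$ to a countermodel fixes $K$ and sends each $v_i$ to an element of colour $t_i$.

**Lemma 3.** Let $J$ be a finite instance.

1. If $J^\downarrow\not\models Q(\bar a)$, then $J\to T_g$ for some $g$.
2. The converse holds if $J$ has the form $\mathcal A^\uparrow$ or has girth greater than $k$.
3. All $T_g$ can be computed in double exponential time, and in exponential time if $q$ is an AQ.

A *template* is a retract $C$ of some $T_g$, given with its retraction. A *template family* is a set $\mathfrak C$ of templates, at most one for each $g$, such that every $T_g$ maps to one of them. We write $J\to\mathfrak C$ if $J$ maps to some member. This does not depend on the choice of the family.

A family is *reduced* if its members are cores and none maps to another. Reduced families exist: take one core from each maximal class of homomorphically equivalent $T_g$. Let $s\geq1$ be the largest number of elements of any $T_g$.

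The plain facts $A(t)$ and $r(t,t')$ of a template $C$ form a $\Sigma$-interpretation $C^\circ$. Lists and $\succeq$ refer to $C^\circ$ from now on. Let $\xi_c\in C$ be the image of the colour of $c\in K$ under the retraction. We extend maps $\chi$ from instances to $C$ by $\chi(c)=\xi_c$. The definition of $T_g$, followed by the retraction, gives:

> $(*)$ If an assertion belongs to $\mathcal A_0$ or to a fact preserved by $\chi$, then $\chi$ sends it to an assertion of $C^\circ$. If it has the form $r(c,b)$ with $c\in K$, then $r(c,\chi(b))$ is moreover a fact of $C$, and likewise for $r(b,c)$.

**Locality.** Let $F$ be a set of facts of $J$. The instance $F^J$ arises from $F$ by attaching, to each element of $F$ and each constant, its $\mathcal L$-unravelling in $J^\downarrow$, written with plain facts. Concept assertions about the constants themselves are omitted. With lists taken for $J^\downarrow$, we have $F^J\to C$ iff

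- **(i)** some homomorphism $\chi:F\to C$ has $\chi(b)\in\Lambda(b)$ for all elements $b$ of $F$, and
- **(ii)** for each $r(c,b)\in J^\downarrow$ with $c\in K$, there is a fact $r(c,t)$ of $C$ with $t\in\Lambda(b)$; for ELI, likewise for $r(b,c)$.

**Definition 1.** $J$ is *$n$-consistent* if $F^J\to\mathfrak C$ for each set $F$ of at most $n$ facts of $J$. $Q$ is *$\mathcal L$-local* if there is an $n$ such that, for every frame, all finite $n$-consistent instances map to $\mathfrak C$.

If $J$ is $n$-consistent and $J'\to J$, then $J'$ is $n$-consistent.

**Theorem 3.** The following are equivalent: $Q$ is $(\mathcal L_\bot,\mathrm{UCQ})$-rewritable; $Q$ is $(\mathcal L,\mathrm{UCQ})$-rewritable; $Q$ is $\mathcal L$-local. A rewriting can be computed from $Q$ and the number $n$ in Definition 1.

## 5 Deciding Rewritability

**Two Defects.** A failure of locality can be reduced to two maps, each violating a single fact, where the two facts are far apart.

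**Lemma 4.** Given $\mathfrak C$ and $d\geq1$, one can compute an $n$ with the following property. If some finite $n$-consistent instance does not map to $\mathfrak C$, then there are a possibly infinite instance $E\not\to\mathfrak C$, facts $e_1,e_2$ of $E$ at distance greater than $d$, a template $C\in\mathfrak C$, and maps $\chi_1,\chi_2$ from $E$ to $C$ such that

- $\chi_i$ preserves all facts except $e_i$, and
- $\chi_i(b)\in\Lambda(b)$ for all $b$ in $E^\downarrow$, including the constants.

**A Test.** We now build one instance that represents all such situations. A *guide* for $C$ is a finite $\Sigma$-interpretation $W$ with a set $D_w\subseteq C$ for each $w\in W$. An *anchor* is a homomorphism $\omega:\mathcal A_0\to W$ with $\xi_c\in D_{\omega(c)}$ for all $c\in K$.

**Definition 2.** For $n\geq1$, the instance $Z_n(C,W,\omega)$ has the elements $(i,x,y,w)$ with *level* $i\in\{0,\dots,n\}$, $w\in W$ and $x,y\in D_w$. A tuple with coordinate tuples $\bar\imath,\bar x,\bar y,\bar w$ belongs to the relation $\beta$ iff

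1. any two levels in $\bar\imath$ differ by at most one;
2. $\bar w$ and $\omega$ define a homomorphism $\beta\to W$;
3. $\beta(\bar x)$ is in $C$ unless all levels are $n$, and $\beta(\bar y)$ is in $C$ unless all levels are $0$.

$W$ *passes the $n$-test* if $Z_n(C,W,\omega)\to\mathfrak C$ for all anchors $\omega$.

**Lemma 5.** Let $E$ and $C$ be as in Lemma 4, and let $W$ be a guide for $C$ that passes the $n$-test for some $n\leq d$. Then no homomorphism $w:E^\downarrow\to W$ has $\Lambda(b)\subseteq D_{w(b)}$ for all $b$.

**Bounding the Levels.** Homomorphisms $h,h':N\to C$ are *adjacent* if every fact of $N$ becomes a fact of $C$ whenever each position is mapped by $h$ or $h'$, independently. A *path* is a sequence of homomorphisms in which consecutive members are adjacent.

The *power structure* $\mathcal P(C)$ has the non-empty subsets of $C$ as elements. It contains $\beta(X_1,\dots,X_j)$ if the $X_i$ are the projections of some subset of $\beta^C$ [Feder and Vardi, 1998].

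**Lemma 6.** Let $Q$ be $\mathcal L$-local, $\mathfrak C$ reduced and $C\in\mathfrak C$.

1. $\mathcal P(C)\to C$.
2. For finite $N$, each path of homomorphisms $N\to C$ can be replaced by one with the same ends and length at most $2|N||C|$. The new path is constant on every element on which the old one is constant.
3. A guide $W$ that passes some test passes the $2s^3|W|$-test.

The *subset guide* for $C$ consists of the non-empty sets $X\subseteq C$, with $D_X=X$. It contains $A(X)$ if all elements of $X$ satisfy $A$. It contains $r(X,Y)$ if each element of $X$ has an $r$-successor in $Y$ and, for ELI, each element of $Y$ has an $r$-predecessor in $X$.

**Theorem 4.** Fix a reduced family for each frame. Then $Q$ is $(\mathcal L,\mathrm{UCQ})$-rewritable iff every template $C$ in these families satisfies $\mathcal P(C)\to C$ and its subset guide $W$ passes the $2s^3|W|$-test. This is decidable in 3ExpTime, and in 2ExpTime if $q$ is an AQ. A rewriting can be computed if one exists.

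## 6 ALCI-to-EL Rewritability

The subset guide is exponentially larger than $C$. For EL we replace it by $C^\circ$ itself. Unlike in Section 3, lists need not have greatest elements, since a UCQ can forbid two elements to share a successor. The following weaker property takes their place.

**Definition 3.** A *ladder* for $C$ is a path $f_0,\dots,f_\ell$ of homomorphisms $C^\circ\times C^\circ\to C^\circ$, with $\ell\geq1$, such that
$$f_i(x,x)=x,\qquad f_0(x,y)\succeq x,\qquad f_\ell(x,y)\succeq y$$
for all $i,x,y$. The *guide of the ladder* is $C^\circ$ with
$$D_w=\{z\mid w\succeq f_0(w,z)\text{ and }w\succeq f_\ell(z,w)\}.$$

With a ladder, one colour can represent an entire list.

**Lemma 7.** Let $\mathcal L$ be EL and let $C$ have a ladder. Let $\chi$ choose an element of $\Lambda(b)$ for each $b$ in a possibly infinite ABox. Then there is another such choice $\hat\chi$ that preserves every assertion preserved by $\chi$ and satisfies $\Lambda(b)\subseteq D_{\hat\chi(b)}$. The value $\hat\chi(b)$ depends only on $\chi(b)$ and $\Lambda(b)$.

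**Theorem 5.** $Q$ is (EL, UCQ)-rewritable iff every frame has a template family in which each template has a ladder of length at most $2s^3$ whose guide passes the $2s^4$-test.

All objects in Theorem 5 can be guessed and checked. This gives the upper bounds in our main result.

**Theorem 6.** Rewritability from (ALCI, UCQ) into (EL, UCQ), equivalently into (EL⊥, UCQ), is 2NExpTime-complete. Hardness holds already for (ALC, UCQ) and for (ALCI, CQ). For OMQs from (ALCI, AQ) or (ELU, AQ), the problem is NExpTime-complete. The lower bounds also hold for the target (ELI, UCQ).

## 7 Conclusion

For ALCI ontologies and UCQs, one can decide whether passing to EL or ELI must lose answers, and for EL we have determined the complexity. Our bounds for ELI do not match, and the rewritings we construct are too large for direct use. We have not treated the range restrictions and role chains of OWL 2 EL. Nor have we treated the variant in which a non-atomic query must stay unchanged and only the ontology is replaced.

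## A Proof of Theorems 1 and 2

**Proof of Theorem 1.** Membership is an EL-simulation from $T^{(2)}$ to $T$, and no $t\in T_0$ is an answer on $T$. Lemma 1(2) gives the "only if" direction.

For "if", extend $\mathcal O_T$ by $\sqcap_{t\in T}N_t\sqsubseteq\bot$ and $\sqcap_{t\in T_0}N_t\sqsubseteq A'$, with $A'$ fresh. Every answer to $A'(x)$ is an answer to $Q$, because homomorphisms are simulations. Suppose that $a$ is not an answer to $A'(x)$ on $\mathcal A$. Then all individuals are simulated in $T$, and $a$ is simulated by some $t\in T_0$.

Order $T_0$ by the existence of homomorphisms $(T,t)\to(T,t')$. We may take $t$ maximal. Let $C$ be a smallest retract of $T$ containing $t$, so that every endomorphism of $C$ fixing $t$ is an automorphism. The lists of $\mathcal A$ in $C$ are non-empty, and $t\in\Lambda(a)$.

By assumption, some homomorphism $T^{(2)}\to T$ sends $\{t\}$ to some $t'\in T_0$. The singletons form a copy of $T$, so maximality gives $(T,t')\to(T,t)\to(C,t)$. Composing these maps and correcting by an automorphism yields $f:C^{(2)}\to C$ with $f(\{x\})=x$ for all $x$.

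In $C$ we then have $f(\{x,y\})\succeq x,y$. Moreover, the pairs $(b,\{x,y\})$ with $x,y\in\Lambda(b)$ form a simulation into $C^{(2)}$, so lists are closed under $f$. Hence each $\Lambda(b)$ has a greatest element $\mu(b)$.

If $r(b,b')\in\mathcal A$, then every element of $\Lambda(b)$ has an $r$-successor in $\Lambda(b')$, and thus has $\mu(b')$ as an $r$-successor. So sending $a$ to $\{t,\mu(a)\}$ and each other $b$ to $\{\mu(b)\}$ is a homomorphism $\mathcal A\to T^{(2)}$. Since $\{t,\mu(a)\}$ is not an answer to $Q$, neither is $a$. ∎

**Proof of Theorem 2.** For the upper bound, guess for each $X$ in Theorem 1 a homomorphism $T^{(2)}\to T$ that sends $X$ into $T_0$.

For hardness, we reduce from tiling the $2^n\times2^n$ grid with tiles from a set $\Theta$, where $n\geq1$ and the first $n$ tiles are prescribed. Let $\Sigma=\{M,r_1,r_2,u\}$. The interpretation $G$ consists of the grid positions and an element $\star$, where

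- $r_1$ leads from $(i+1,j)$ to $(i,j)$, and $r_2$ from $(i,j+1)$ to $(i,j)$;
- both roles also lead from every element to $\star$;
- $M$ holds only at $(0,0)$, and $u$ is the full relation.

The interpretation $B$ arises by replacing each position $p$ with the pairs $(p,\theta)$, where $\theta$ is a tile permitted at $p$ or one of three new tiles forming $\mathbb Z_3$. An $r_1$- or $r_2$-edge between positions is inherited by $(p,\theta),(p',\theta')$ in two cases: both tiles are in $\Theta$ and match, or both are in $\mathbb Z_3$ and $\theta'=\theta+1$ for $r_1$, respectively $\theta'=-\theta$ for $r_2$. All other assertions are inherited unconditionally. Thus $B\to G$.

Encode the elements of $B$ by a flag for $\star$, two binary counters and a tile. For each bit, take a CI $\top\sqsubseteq X\sqcup\bar X$. With the usual encoding of counters, polynomially many ELU CIs derive a fresh name $A$ at every element that has an illegal code, violates $M$, or has an outgoing edge not allowed by $B$. Add $\exists r.A\sqsubseteq A$ for the three roles. Then $a$ is an answer to $A(x)$ iff the part of the ABox reachable from $a$ does not map to $B$.

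*Suppose there is a tiling.* Then $G\to B$, so we may use $G$ in place of $B$. We claim that the reachable part maps to $G$ iff $a$ is EL-simulated in $G$. For the nontrivial direction, note that all reachable individuals are then simulated. If $b$ has a path to $M$ consisting of $i$ edges $r_1$ and $j$ edges $r_2$, then only $(i,j)$ can simulate $b$. Map $b$ to that position, and map all other individuals to $\star$. This is a homomorphism. Lemma 1(1) now gives a rewriting in (EL, AQ).

*Suppose there is no tiling.* A homomorphism $G\to B$ preserves positions, because of the paths to $M$. It uses only tiles from $\Theta$ or only tiles from $\mathbb Z_3$. The first would be a tiling. The second fails on a unit square, as $-(\theta+1)\neq-\theta+1$. So $G\not\to B$. However, every forest that maps to $G$ maps to $B$, because the two operations on $\mathbb Z_3$ are permutations.

For any $n'$, take a lift of $G$ of girth greater than $n'$ and add an individual $a$ with $u$-edges to all its elements. Then $a$ is an answer. Any $n'$ assertions with ELI-unravellings attached form, apart from $u$-edges, a forest that maps to $G$. So they map to $B$. By Lemma 1(3), there is no rewriting in (ELI⊥, UCQ). ∎

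## B Proof of Lemma 3 and Theorem 3

Duplicating an element of a countermodel, together with its edges, changes no colours. So the homomorphisms that define $T_g$ can be chosen injective.

**Claim.** Let $\mathcal I_1,\mathcal I_2$ be countermodels with the same global part. Suppose they share only $K$ and at most one further element $d$, which has the same colour in both. Then their union is a countermodel in which all colours are unchanged.

Types are unchanged by induction on concepts, since shared elements have equal types. Consider a match of a CQ from $\Phi$ at an element of $\mathcal I_1$. In the atoms matched only in $\mathcal I_2$, replace the variables sent to $K$ by constants and those sent to $d$ by $x$. This gives a CQ from $\Phi$ that is true in $\mathcal I_2$, at $d$ if $x$ occurs. It is therefore true in $\mathcal I_1$, so the whole match can be moved to $\mathcal I_1$. The same argument applies to $q(\bar a)$. This proves the claim.

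**Proof of Lemma 3.** For Point 1, take the colours in a countermodel of $J^\downarrow$.

For Point 2, first let $\chi:\mathcal A^\uparrow\to T_g$. If $\mathcal A=\mathcal A_0$, there is nothing to show. Otherwise choose for each non-constant individual $b$ a countermodel $\mathcal I_b$ in which $b$ has colour $\chi(b)$, with these models disjoint outside $K$. Let $\mathcal I$ be their union with $\mathcal A$. Each assertion of $\mathcal A$ is realized in some countermodel by elements of the same types. Hence types are unchanged and $\mathcal I\models\mathcal O$.

Suppose that $q(\bar a)$ has a match in $\mathcal I$. Choose a set $S$ of between $1$ and $k$ individuals that includes all $b$ for which the match meets $\mathcal I_b\setminus K$. Some countermodel $\mathcal I'$ realizes $\mathcal A|_{S\cup K}$ with the colours $\chi$. As in the claim, the part of the match in each $\mathcal I_b$ can be moved to $\mathcal I'$. Thus $\mathcal I'\models q(\bar a)$, a contradiction.

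Now let $J$ have girth greater than $k$ and let $\chi:J\to T_g$. Let $S$ be a set of at most $k$ elements. The facts meeting $S$ can be ordered so that each shares at most one element of $S$ with the earlier ones. Choose countermodels realizing these facts, disjoint outside $S\cup K$, and unite them by the claim. The union realizes $J^\downarrow|_{S\cup K}$ with the colours $\chi$. So $J^{\downarrow\uparrow}\to T_g$, and the first case applies.

For Point 3, $\Phi$ has size exponential in $q$ and constant size for an AQ. The number of candidate facts is therefore within the stated bounds. Each is checked by the usual forest model argument, which we recall.

In a realizing countermodel, keep the set $X$ consisting of $K$, the image of the block, and one match for each CQ listed in the colours. Attach the ELI-unravellings to the elements of $X$. This preserves all types and the prescribed colours. Which CQs from $\Phi$ hold at elements of $X$ is now determined by the structure on $X$ and by which tree-shaped CQs with at most $k+1$ variables hold at the root of, or somewhere in, each tree.

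Enumerate these data together with the types on $X$. Check that the types respect the assertions on $X$, and check the existence of each tree by ALCI satisfiability. The data have exponential size, and polynomial size for an AQ. Since satisfiability is in ExpTime, the bounds follow. ∎

**Proof of Theorem 3.** Let $Q$ have a rewriting in $(\mathcal L_\bot,\mathrm{UCQ})$, and take $n$ from Lemma 1(3). Let $J\not\to\mathfrak C$ be finite, and let $J'$ be a lift of girth greater than $k$. By Lemma 3(1), $J'^\downarrow\models Q(\bar a)$. Hence there is a set $F$ of at most $n$ facts of $J'$ such that $H^\downarrow\models Q(\bar a)$ for a finite $H\subseteq F^{J'}$. As $H$ has girth greater than $k$, Lemma 3(2) gives $H\not\to\mathfrak C$. So $J'$ is not $n$-consistent, and neither is $J$.

Conversely, let $Q$ be local with bound $n$. Make the templates of all frames disjoint, and take the union of the $\mathcal L$ ontologies $\mathcal O_{C^\circ}$. Call an instance $H$ whose elements carry labels $N_t$ *blocked* if every homomorphism $\chi:H\to C\in\mathfrak C$ has some element $b$ labelled $N_{\chi(b)}$. For each frame and each blocked set $H$ of at most $n+|\mathfrak C|$ facts, the UCQ contains $H^\downarrow$ with its labels, read as a CQ with answer tuple $\bar a$.

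For completeness, let $\mathcal A\models Q(\bar a)$ and choose a frame that $\mathcal A$ is over. Then $J=\mathcal A^\uparrow$ does not map to $\mathfrak C$, so $F^J\not\to\mathfrak C$ for some $F$ with at most $n$ facts. Label the elements of $F$ with the names derived for them. For each template that violates (ii), add the responsible fact $r(c,b)$ or $r(b,c)$, using a fresh copy of $b$ with the derived labels. The result is blocked by (i) and (ii), and its CQ has a match.

For soundness, let the CQ of a blocked $H$ be entailed on $\mathcal A'$. The ontology creates no elements or edges, so there is a match $h$ in $\mathcal A'$ extended by the derived labels. Attach to each labelled $b$ a finite part of the unravelling at $h(b)$ that excludes every $t$ for which $b$ is labelled $N_t$. The resulting instance $H'$ does not map to $\mathfrak C$. By Lemma 3(1), $H'^\downarrow\models Q(\bar a)$. Since $h$ extends to $H'^\downarrow$, we get $\mathcal A'\models Q(h(\bar a))$. ∎

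## C Proof of Theorem 4

**Proof of Lemma 4.** Replace the given instance by a lift $J$ of large girth, which is again $n$-consistent. Choose a minimal set $F$ of its facts with $F^J\not\to\mathfrak C$. Then $|F|>n$.

Suppose that $F$ has no $|\mathfrak C|+1$ facts at pairwise distance greater than $d$. Then $F$ has at most $|\mathfrak C|$ components, and their diameter is bounded in terms of $d$ and $|\mathfrak C|$. With the girth chosen large enough, $F$ is a forest.

In this forest, every element $b$ occurs in at most $s|\mathfrak C|$ facts. Otherwise there are two facts $e,e'$ at $b$ such that $(F\setminus\{e\})^J$ and $(F\setminus\{e'\})^J$ map to the same template, with the same value at $b$. Use the second map on the branch at $b$ that starts with $e$, and the first map elsewhere. This gives $F^J\to\mathfrak C$, which is impossible. So $|F|$ has a computable bound, and we obtain a contradiction by taking this bound as $n$.

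Hence there are $|\mathfrak C|+1$ such facts. For two of them, $e_1$ and $e_2$, there are homomorphisms $\chi_i:(F\setminus\{e_i\})^J\to C$ into the same template. Put $E=F^J$. On elements of $F$ that occur only in $e_i$, and on their trees, define $\chi_i$ to equal the other map.

Let $\pi:E^\downarrow\to J^\downarrow$ be the natural homomorphism. Every $b$ in $E^\downarrow$ is the root of a full copy of the unravelling at $\pi(b)$, which $\chi_i$ maps to $C^\circ$. So $\chi_i(b)$ simulates $\pi(b)$, and therefore $b$. ∎

**Proof of Lemma 5.** Suppose $w$ exists. Its restriction $\omega$ to $K$ is an anchor. Let $\delta(b)$ be the possibly infinite distance of $b$ from $e_1$ in $E$. Then
$$b\mapsto\big(\min\{\delta(b),n\},\ \chi_2(b),\ \chi_1(b),\ w(b)\big)$$
is a homomorphism $E\to Z_n(C,W,\omega)$, since $e_1$ lies on level $0$ and $e_2$ on level $n$. This contradicts $E\not\to\mathfrak C$. ∎

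**Proof of Lemma 6.** Let $n_0$ be the locality bound, and let $J$ be a lift of $\mathcal P(C)$ of girth greater than $n_0$. For any set $F$ of at most $n_0$ facts, $F^J$ is a forest. By $(*)$ it maps to $\mathcal P(C)$, with copies of a constant $c$ going to $\{\xi_c\}$. A forest that maps to $\mathcal P(C)$ maps to $C$, by choosing values outwards from a root.

Thus $J$ is $n_0$-consistent, and $\mathcal P(C)\to C'$ for some $C'\in\mathfrak C$. The singletons give $C\to C'$, so $C'=C$. This proves Point 1. As $C$ is a core, we can choose $\sigma:\mathcal P(C)\to C$ with $\sigma(\{t\})=t$.

For Point 2, let $h_0,\dots,h_n$ be a path and put $H_i(b)=\{h_0(b),\dots,h_i(b)\}$. Each $H_i$ is a homomorphism $N\to\mathcal P(C)$. To see that $H_i$ and $H_{i+1}$ are adjacent, fix a fact and a set $I$ of its positions. For each $l\leq i$, map the fact by $h_{l+1}$ on $I$ and by $h_l$ elsewhere, and also map it by $h_0$ everywhere. These tuples are facts of $C$. Their projections are given by $H_{i+1}$ on $I$ and by $H_i$ elsewhere.

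The sequence $H_i$ is increasing, so it changes at most $|N||C|$ times. The same construction from the other end also finishes at $H_n$. Join the two sequences, delete repetitions and apply $\sigma$.

For Point 3, let $N$ consist of the triples $(x,y,w)$ from Definition 2, with the facts that satisfy Condition 2 and have both $\beta(\bar x)$ and $\beta(\bar y)$ in $C$. A homomorphism $Z_n\to C'$ is a path of $n+1$ homomorphisms $N\to C'$ whose two ends satisfy extra conditions independent of $n$. Since $|N|\leq s^2|W|$, it suffices to apply Point 2 and pad by repetition. ∎

**Proof of Theorem 4.** By Theorem 3, we may argue about locality. The map $b\mapsto\Lambda(b)$ is a homomorphism into the subset guide whenever all lists are non-empty. If the tests are passed, Lemmas 4 and 5 therefore give locality with a computable bound, and hence a rewriting.

Conversely, let $Q$ be local with bound $n_0$, and consider $Z=Z_n(C,W,\omega)$ for $n=2n_0+2$. The last coordinate and $\omega$ form a homomorphism $Z^\downarrow\to W$, and membership is a simulation from $W$ to $C^\circ$. So $x$ and $y$ simulate $(i,x,y,w)$, and $\xi_c$ simulates $c$. Together with $(*)$, this gives (ii).

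Any $n_0$ facts miss some level strictly between $0$ and $n$. Using $x$ below that level and $y$ above it gives (i). Thus $Z$ is $n_0$-consistent and maps to $\mathfrak C$. Lemma 6 yields the stated conditions.

Reduced families can be found by brute force in time exponential in the size of the $T_g$. Whether $\mathcal P(C)\to C$ is decidable in time exponential in the size of $C$ [Chen and Larose, 2017]. If this holds, arc consistency decides $Z\to C$ in time polynomial in the sizes of $Z$ and $C$ [Feder and Vardi, 1998; Dalmau and Pearson, 1999]. As $|W|<2^s$, the time bounds follow from Lemma 3(3). ∎

## D Proof of Theorems 5 and 6

In this section, $\mathcal L$ is EL.

**Proof of Lemma 7.** Lists are closed under the $f_i$, since a product of simulations is a simulation. To *raise $t$ at $b$* means to replace it by $f_0(t,z)$ or $f_\ell(z,t)$ for some $z\in\Lambda(b)$. Raising goes upwards in $\succeq$. Let $\hat\chi(b)$ be $\succeq$-maximal among the values obtainable from $\chi(b)$ by repeated raising at $b$, with ties broken by a fixed order. Then $\hat\chi(b)\succeq u$ for every $u$ obtained by raising it further. In particular, $\Lambda(b)\subseteq D_{\hat\chi(b)}$.

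Concept assertions are preserved because $\hat\chi(b)\in\Lambda(b)$. Let $\chi$ preserve $r(b,b')$. As $\hat\chi(b')\succeq\chi(b')$, we have $r(\chi(b),\hat\chi(b'))$. Each $z\in\Lambda(b)$ has an $r$-successor in $\Lambda(b')$, so the raisings from $\chi(b)$ to $\hat\chi(b)$ can be matched at $b'$. This gives $r(\hat\chi(b),u)$ for some $u$ obtained by raising $\hat\chi(b')$. Since $\hat\chi(b')\succeq u$, we get $r(\hat\chi(b),\hat\chi(b'))$. ∎

**Proof of Theorem 5, "if".** Take $d=2s^4+2$, and suppose that $E,e_1,e_2,C,\chi_1,\chi_2$ are as in Lemma 4. Apply Lemma 7 in $E^\downarrow$ and consider the maps
$$g_0=\hat\chi_2,\qquad g_{i+1}=f_i(\hat\chi_2,\hat\chi_1)\ \ (0\leq i\leq\ell),\qquad g_{\ell+2}=\hat\chi_1.$$
They all agree on $K$, since $\chi_1$ and $\chi_2$ do and the $f_i$ are idempotent.

On the assertions of $\mathcal A_0$ and of the facts other than $e_1,e_2$, these maps form a path. For the inner steps, this holds by the definition of a ladder. For the first step, $\hat\chi_1(b)\in D_{\hat\chi_2(b)}$ implies that $g_0(b)$ and $g_1(b)$ have the same predecessors for every $b$. Two homomorphisms with this property are adjacent. The last step is symmetric.

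Let $\delta(b)$ be the distance of $b$ from $e_1$ in $E$, and put $g(b)=g_{\min\{\delta(b),\ell+2\}}(b)$. On $K$, use the common value. Then $g$ equals $\hat\chi_2$ on $e_1$ and $\hat\chi_1$ on $e_2$, so it preserves their assertions as well. Thus $g$ is a homomorphism $E^\downarrow\to C^\circ$, and in particular its values lie in the lists.

By Lemma 7, $\hat g$ is a homomorphism with $\Lambda(b)\subseteq D_{\hat g(b)}$ for all $b$. This contradicts Lemma 5. So $Q$ is local, and Theorem 3 applies.

**Proof of Theorem 5, "only if".** Let $Q$ be local with bound $n_0$, let $\mathfrak C$ be reduced, and let $C\in\mathfrak C$.

*There is a ladder.* Put $n=2n_0+2$. The instance $Y$ has the elements $(i,x,y)$ with $0\leq i\leq n$ and $x,y\in C$, where each $(i,x,x)$ is identified with $x$. It contains all facts of $C$ and the following plain facts, with conditions evaluated in $C^\circ$:

- $A((i,x,y))$ if $A(x)$ and $A(y)$;
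- $r((i,x,y),(i',x',y'))$ if $|i-i'|\leq1$, $r(x,x')$ and $r(y,y')$;
- $r(z,(0,x,y))$ if $r(z,x)$, and $r(z,(n,x,y))$ if $r(z,y)$.

Relating $(i,x,y)$ to both $x$ and $y$, and each constant $c$ to $\xi_c$, is an EL-simulation from $Y^\downarrow$ to $C^\circ$. With $(*)$, this gives (ii).

In any $n_0$ facts, the elements outside $C$ miss some level strictly between $0$ and $n$. Use $x$ below this level, $y$ above it, and the identity on $C$. This gives (i).

Hence $Y\to\mathfrak C$. Since $Y$ contains $C$ and $\mathfrak C$ is reduced, there is a homomorphism $h:Y\to C$ that is the identity on $C$. The maps $f_i(x,y)=h(i,x,y)$ form a ladder. Lemma 6(2), applied to $C^\circ\times C^\circ$ written with plain facts, shortens it to length $\ell\leq2s^3$.

*Its guide passes the test.* Put $n=2n_0+2\ell+6$ and $Z=Z_n(C,C^\circ,\omega)$ for an anchor $\omega$. We claim that in $Z^\downarrow$:

- $x$ simulates $(i,x,y,w)$ if $i\leq n-\ell-2$;
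- $y$ simulates $(i,x,y,w)$ if $i\geq\ell+2$;
- $\xi_c$ simulates $c$.

Consider a directed path $z_0,z_1,\dots$ in $Z^\downarrow$ from the element in question. Let $w_j$ be the last coordinate of $z_j$, or $\omega(z_j)$ if $z_j$ is a constant. The sequence $w_j$ respects all concept names and edges on the path.

For $j\leq\ell+1$, define $u_j$ by reading the coordinate named in the claim. At a constant $c$, take $\xi_c$ instead. On leaving the constants, resume with $x$ if the next level is at most $n/2$, and with $y$ otherwise. Within these steps, $x$ is never read on level $n$ and $y$ is never read on level $0$. By $(*)$, the sequence $u_j$ therefore also respects the concept names and edges. Moreover, $u_j\in D_{w_j}$.

Now assign to the path the values
$$u_0,\ f_0(u_1,w_1),\ \dots,\ f_{\ell-1}(u_\ell,w_\ell),\ w_{\ell+1},\ w_{\ell+2},\ \dots$$
The first edge is preserved because $f_0(u_1,w_1)\succeq u_1$. The next edges are preserved by adjacency. The edge into $w_{\ell+1}$ is preserved by adjacency together with $w_{\ell+1}\succeq f_\ell(u_{\ell+1},w_{\ell+1})$. Each value depends only on the path up to that point. So we have mapped the unravelling to $C^\circ$, which proves the claim.

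For (ii), consider $r(c,z)\in Z^\downarrow$. Take $\xi_z$ if $z$ is a constant, its coordinate $x$ if its level is at most $n/2$, and $y$ otherwise. The claim and $(*)$ show that this value is as required.

For (i), any $n_0$ facts miss a level between $\ell+2$ and $n-\ell-2$. Use $x$ below it and $y$ above it. Thus $Z$ is $n_0$-consistent and maps to $\mathfrak C$. By Lemma 6(3), the guide passes the $2s^4$-test. ∎

**Proof of Theorem 6.** The two EL targets are equivalent by Theorem 3. For each frame, compute the $T_g$. Guess a template family, together with its retractions and a homomorphism from each $T_g$ into it. Guess the ladders and, for each anchor, a homomorphism from the test instance into the family. Then verify all guesses. The "if" direction of Theorem 5 does not require a reduced family, so no core test is needed.

For each template there are at most $s^{2m+2}$ anchors. Each test instance has $O(s^7)$ elements and $s^{O(k)}$ facts per block, and there are exponentially many blocks and frames. By Lemma 3(3), the procedure runs in nondeterministic double exponential time. For an AQ, $k$ and $m$ are constant and the time is single exponential.

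NExpTime-hardness is part of Theorem 2. For (ALC, UCQ) and (ALCI, CQ), Bourhis and Lutz [2016, proofs of Theorems 5 and 18] give polynomial reductions from a 2NExpTime-hard tiling problem with the following property: the resulting OMQ is first-order rewritable if a tiling exists, and not Datalog-rewritable otherwise.

In the first case the OMQ is equivalent to a UCQ [Feier et al., 2019, Proposition 4.1], which is a rewriting with the empty ontology. In the second case it has no rewriting in (ELI⊥, UCQ), since the rewritings constructed for Theorem 3 are Datalog programs. ∎
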